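\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\spd}[1]{\mathbb P_{#1}}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\Sym}[1]{\mathfrak S_{#1}}
\newcommand{\Alt}[1]{\mathfrak A_{#1}}
\newcommand{\uA}{\underline A}
\DeclareMathOperator{\stab}{Stab}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Geometric means by radicals:\\ three and four operators, and solvable symmetry groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for three and for four positive definite matrices, all ten Ando--Li--Mathias properties can be achieved by a finite formula made of arithmetic operations, square roots and cube roots. The formula is the same for all sizes and applies also to Hilbert space operators. For four matrices it contains twelve two-variable geometric means. More generally, for $n\geq3$ every solvable subgroup of $\Sym n$ is the exact isotropy group of a size-independent formula by radicals that has the nine properties other than permutation invariance. If the Riemannian centroid may be used, every subgroup occurs, which answers a question of Poloni. We also obtain a geometric mean of five matrices from centroids of four block matrices, and prove that the unitarily invariant map behind this reduction has no size-independent formula by radicals. Whether some geometric mean of $n\geq5$ matrices has one is left open.
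\end{abstract}

\section{Introduction}

\paragraph{Literature review}
Two positive definite matrices have a geometric mean given by a short formula. For $n\geq3$ matrices, Ando, Li and Mathias \cite{alm} listed ten properties to be required of a geometric mean, and met them with a limit process. Bini, Meini and Poloni \cite{bmp} found a process that converges cubically. The Riemannian centroid, or Karcher mean \cite{moakher,bh}, is the unique positive definite solution $X=\Lambda(A_1,\dots,A_n)$ of
\begin{equation}\label{karcher}
\sum_{i=1}^n\log\bigl(X^{-1/2}A_iX^{-1/2}\bigr)=0 .
\end{equation}
Lawson and Lim \cite{ll} proved that it has all ten properties. It too is computed by iteration, apart from special configurations such as those in \cite{gl}.

The simpler constructions in the literature give up at least one property. The inductive mean of Sagae and Tanabe \cite{st} and its variants due to Hansen \cite{hansen} are explicit but not symmetric. The iteration of P\'alfia \cite{palfia} is not symmetric either, and the one of Bini and Iannazzo \cite{bi} is not monotone. Hansen \cite{hansen} notes the lack of a tractable definition with all the properties, and proposes to abandon symmetry.

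Poloni \cite{poloni} asked whether a geometric mean can be assembled from simpler means without a limit, and studied the question through isotropy groups. He used the homomorphism $\Sym4\to\Sym3$ to reduce four matrices to three, and showed that the same kind of symmetry argument fails for $n>4$. The limit process for three matrices remained. Here we remove it.

\paragraph{Notations}
We write $\spd m$ for the cone of Hermitian positive definite $m\times m$ matrices, and $A\leq B$ when $B-A$ is positive semidefinite. For $\uA=(A_1,\dots,A_n)$, sums, inverses, congruences and inequalities are taken componentwise. A \emph{positive operator} is a bounded, invertible, positive operator on a complex Hilbert space. The symmetric and alternating groups are $\Sym n$ and $\Alt n$.

\paragraph{ALM properties}
A \emph{geometric mean} is a map $G:(\spd m)^n\to\spd m$ with the following properties \cite{alm}.
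\begin{description}
\item[P1] $G(\uA)=(A_1\cdots A_n)^{1/n}$ when the $A_i$ commute.
\item[P2] $G(\alpha_1A_1,\dots,\alpha_nA_n)=(\alpha_1\cdots\alpha_n)^{1/n}G(\uA)$ for $\alpha_i>0$.
\item[P3] $G$ is invariant under all permutations of its arguments.
\item[P4] $\uA\leq\underline B$ implies $G(\uA)\leq G(\underline B)$.
\item[P5] $G$ is continuous along decreasing sequences with positive definite limits.
\item[P6] $G(S^*\uA S)=S^*G(\uA)S$ for invertible $S$.
\item[P7] $G(\lambda\uA+(1-\lambda)\underline B)\geq\lambda G(\uA)+(1-\lambda)G(\underline B)$ for $0\leq\lambda\leq1$.
\item[P8] $G(\uA^{-1})=G(\uA)^{-1}$.
\item[P9] $\det G(\uA)=(\det A_1\cdots\det A_n)^{1/n}$.
\item[P10] $\bigl(\frac1n\sum A_i^{-1}\bigr)^{-1}\leq G(\uA)\leq\frac1n\sum A_i$.
\end{description}

\paragraph{Means of two matrices}
For $0\leq t\leq1$ put
\[
A\gm_tB:=A^{1/2}\bigl(A^{-1/2}BA^{-1/2}\bigr)^tA^{1/2},\qquad A\gm B:=A\gm_{1/2}B .
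\]
This map satisfies P4--P8, for operators as well as for matrices \cite{ka}. Moreover $A\gm_tB=B\gm_{1-t}A$, $(\alpha A)\gm_t(\beta B)=\alpha^{1-t}\beta^t(A\gm_tB)$, and $\det(A\gm_tB)=(\det A)^{1-t}(\det B)^t$.

\paragraph{The new means}
Given $A,B,C$, let $\omega=e^{2\pi i/3}$ and
\[
M=\frac{A+B+C}3,\qquad Z=\frac{A+\omega B+\omega^2C}3,\qquad H=3\bigl(A^{-1}+B^{-1}+C^{-1}\bigr)^{-1},
\]
and define
\begin{equation}\label{defK}
K(A,B,C):=(M\gm H)\gm_{1/3}\Bigl((M-Z^*M^{-1}Z)\gm(M-ZM^{-1}Z^*)\Bigr).
\end{equation}

\begin{theorem}\label{t:main}
For every $m$, the maps
\begin{align}
G_3(A,B,C)&:=K\bigl((B\gm C)\gm_{1/3}A,\ (A\gm C)\gm_{1/3}B,\ (A\gm B)\gm_{1/3}C\bigr),\label{G3}\\
G_4(A,B,C,D)&:=K\bigl((A\gm B)\gm(C\gm D),\ (A\gm C)\gm(B\gm D),\notag\\
&\hspace{12em}(A\gm D)\gm(B\gm C)\bigr)\label{G4}
\end{align}
are well defined on $\spd m$ and satisfy P1--P10. For positive operators they satisfy P1--P8 and P10, with P5 in the strong operator topology.
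\end{theorem}

The three arguments of $K$ in \eqref{G3} form one step of the iteration in \cite{bmp}, and those in \eqref{G4} are the ones introduced in \cite{poloni}. The new ingredient is $K$. It is built from the pivots of a block circulant matrix. A single pivot is neither jointly homogeneous nor determinant preserving, so it falls outside the framework of \cite{poloni}. However, each pivot is monotone and cyclically invariant, and the product of their determinants is the right one.

The tools are classical. The matrix $Z$ is the Lagrange resolvent of the cubic equation. Pivots of block Toeplitz matrices are the prediction errors of multivariate prediction theory, where they are tied to geometric means of determinants \cite{wm}. For three scalars our pivots are multiples of the quotients of consecutive elementary symmetric functions; operator versions of these quotients were introduced by Anderson, Morley and Trapp \cite{amt}.

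Theorem~\ref{t:main} is proved in Section~\ref{s:pivots}. In Section~\ref{s:groups} we extend the construction to all solvable groups, and answer the closing question of \cite{poloni}, whether an isotropy group can be exactly $\Alt n$. Section~\ref{s:five} deals with five matrices and with obstructions, and Section~\ref{s:comp} with cost. We do not decide whether Theorem~\ref{t:main} has an analogue for $n\geq5$.

\section{Balanced maps and notation}

\paragraph{Maps and formulas}
From now on, a \emph{map of $n$ matrices} is a family of maps $Q:(\spd m)^n\to\spd m$, one for each $m\geq1$, such that $Q(\uA\oplus\underline B)=Q(\uA)\oplus Q(\underline B)$. It is said to have a property if it has it for every $m$.

We call $Q$ \emph{radical} if it is computed from its arguments and the identity matrix by a finite list of operations of the following kinds:
\begin{itemize}
\item linear combinations with constant complex coefficients, products, inverses and adjoints;
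\item assembling a block matrix, or extracting one of its $m\times m$ blocks;
\item taking the positive definite $k$-th root of a positive definite matrix.
\end{itemize}
The list must not depend on $m$ or on the input, and every operation must be defined for every input. For instance, $\gm_t$ is radical when $t$ is rational.

\paragraph{Group action}
For $\sigma\in\Sym n$ let $Q_\sigma(\uA):=Q(A_{\sigma(1)},\dots,A_{\sigma(n)})$. Then $(Q_\sigma)_\tau=Q_{\tau\sigma}$, where $\tau\sigma=\tau\circ\sigma$. The \emph{isotropy group} of $Q$ is $\stab(Q):=\{\sigma:Q_\sigma=Q\}$.

\paragraph{Balanced maps}
We call a map \emph{balanced} if it satisfies P4 and P6--P9. Neither P2 nor P3 is required, but P6 with scalar $S$ gives $Q(\alpha\uA)=\alpha Q(\uA)$. The centroid $\Lambda$ is balanced \cite{ll}.

\begin{lemma}\label{l:balanced}
A balanced map $Q$ satisfies P1, P5 and P10. At each point $(X,\dots,X)$ it is differentiable, and its derivative is the arithmetic mean.
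\end{lemma}
\begin{proof}
Commuting matrices can be diagonalized by one unitary congruence. So P1 reduces to $m=1$, where it coincides with P9. If $\uA\leq\underline B\leq(1+\varepsilon)\uA$, then $Q(\uA)\leq Q(\underline B)\leq(1+\varepsilon)Q(\uA)$, which gives P5.

Fix a vector $x$. The concave real function $f(\uA)=x^*Q(\uA)x$ has a supergradient at $(I,\dots,I)$. When only $A_i$ varies, $f$ equals $x^*A_i^{1/n}x$ by P1. Hence the only possible supergradient is $\underline E\mapsto\frac1n\sum x^*E_ix$. It follows that $f$ is differentiable at this point, and that
\[
f(\uA)\leq x^*x+\frac1n\sum_i x^*(A_i-I)x=\frac1n\sum_i x^*A_ix .
\]
This is the upper bound in P10, and P8 turns it into the lower bound. By P6, the statement on the derivative carries over from $I$ to any $X$.
\end{proof}

Thus a balanced map with P2 and P3 is a geometric mean.

\begin{lemma}\label{l:compose}
Let $Q$ be a balanced map of $r$ matrices. Let $R_1,\dots,R_r$ be maps of $n$ matrices satisfying P4, P6, P7, P8 and
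\begin{equation}\label{detsum}
\prod_{j=1}^r\det R_j(\uA)=\prod_{i=1}^n(\det A_i)^{r/n}.
\end{equation}
Then $\uA\mapsto Q(R_1(\uA),\dots,R_r(\uA))$ is balanced. If every $R_j$ satisfies P2, so does this composition.
\end{lemma}
\begin{proof}
Properties P4, P6 and P8 pass to compositions. For P7, use the concavity of the $R_j$ and the monotonicity of $Q$, and then the concavity of $Q$. Property P9 follows from \eqref{detsum}. If the $R_j$ satisfy P2, rescaling the $A_i$ multiplies all the arguments of $Q$ by the same number $(\alpha_1\cdots\alpha_n)^{1/n}$, and this number factors out of $Q$.
\end{proof}

The last assertion is what allows us to work with outer maps that lack P2.

\paragraph{Inductive means}
Let $w$ be a vector of $n$ positive rational weights with sum $1$. The inductive mean \cite{st} is $N^w(\uA):=X_n$, where
\[
X_1=A_1,\qquad X_k=X_{k-1}\gm_{t_k}A_k,\qquad t_k=\frac{w_k}{w_1+\dots+w_k}.
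\]
It is radical, satisfies P4--P8, is homogeneous of degree $w_i$ in $A_i$, and has determinant $\prod(\det A_i)^{w_i}$. For equal weights we write $N$. This map is balanced and satisfies P2.

\section{Means obtained by elimination}\label{s:pivots}

\paragraph{Pivots}
A positive definite block matrix $T=(T_{jk})_{j,k=0}^{n-1}$ has a unique factorization
\begin{equation}\label{ldl}
T=L\diag\bigl(\pi_0(T),\dots,\pi_{n-1}(T)\bigr)L^*
\end{equation}
with $L$ block lower triangular and with identity blocks on its diagonal. The \emph{pivot} $\pi_k(T)$ is the Schur complement of the first $k$ block rows and columns within the first $k+1$. It is positive definite. Like every Schur complement \cite{at}, it has a variational description:
\begin{equation}\label{variational}
x^*\pi_k(T)x=\min\bigl\{y^*Ty:\ y_k=x,\ y_j=0\text{ for }j>k\bigr\}.
\end{equation}
The right-hand side is a minimum of increasing linear functions of $T$, so $\pi_k$ is monotone and concave.

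Let $J$ be the matrix that reverses the order of the blocks. Since $JL^{-*}J$ is again unit lower triangular, inverting \eqref{ldl} gives
\begin{equation}\label{dualpivot}
\pi_k(JT^{-1}J)=\pi_{n-1-k}(T)^{-1}.
\end{equation}

\paragraph{Circulant pivots}
In this section the matrices $A_l$ are indexed by the integers modulo $n$, and $\omega=e^{2\pi i/n}$. Let $\Omega$ be the unitary matrix with blocks $\Omega_{lk}=n^{-1/2}\omega^{lk}I$, and set
\[
T(\uA):=\Omega^*\diag(A_0,\dots,A_{n-1})\,\Omega,\qquad
T(\uA)_{jk}=\frac1n\sum_{l}\omega^{(k-j)l}A_l .
\]
Write $\uA^\circ:=(A_{-l})_l$ for the reflected tuple. For $0\leq k<n$ define
\[
F_k(\uA):=\pi_k(T(\uA)),\qquad E_k(\uA):=F_k(\uA)\gm F_k(\uA^\circ),\qquad D_k:=E_k\gm E_{n-1-k}.
\]

\begin{lemma}\label{l:pivots}
The maps $F_k$ are radical and satisfy P4, P6 and P7. Moreover:
\begin{enumerate}
\item each $F_k$ is invariant under the rotation $(A_l)_l\mapsto(A_{l+1})_l$;
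\item $\prod_k\det F_k(\uA)=\prod_l\det A_l$;
\item $F_k\bigl((\uA^\circ)^{-1}\bigr)=F_{n-1-k}(\uA)^{-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $\uA\mapsto T(\uA)$ is linear and preserves positive definiteness. Hence the $F_k$ are defined and radical, and P4 and P7 follow from \eqref{variational}.

A congruence of the $A_l$ by $S$ is a congruence of $T(\uA)$ by $\diag(S,\dots,S)$. By the uniqueness of \eqref{ldl}, it replaces $\pi_k$ with $S^*\pi_kS$. The rotation multiplies $T(\uA)_{jk}$ by $\omega^{j-k}$. This is a congruence by $\diag(\omega^{-k}I)_k$, which replaces $\pi_k$ with $|\omega^{-k}|^2\pi_k=\pi_k$.

Since $\Omega$ is unitary, $\det T(\uA)=\prod\det A_l$, so the second claim follows from \eqref{ldl}. Finally, $T(\uA)^{-1}=T(\uA^{-1})$ and $JT(\uA)J=T(\uA^\circ)$, so the third claim is \eqref{dualpivot}.
\end{proof}

\begin{theorem}\label{t:dihedral}
For each $n\geq2$, the map
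\[
K_n(\uA):=N\bigl(D_0(\uA),\dots,D_{n-1}(\uA)\bigr)
\]
is radical and balanced. It is invariant under the rotation and under $\uA\mapsto\uA^\circ$.
\end{theorem}
\begin{proof}
Rotating $\uA$ rotates $\uA^\circ$ in the opposite direction, so $E_k$ is invariant under the rotation. It is invariant under the reflection because $\gm$ is symmetric. Hence every $D_k$ has both invariances, and so has $K_n$. No symmetry of $N$ is needed.

The $D_k$ inherit P4, P6 and P7 from the $F_k$ and $\gm$. The third claim of Lemma~\ref{l:pivots}, applied to $\uA$ and to $\uA^\circ$, gives $E_k(\uA^{-1})=E_{n-1-k}(\uA)^{-1}$. Therefore $D_k$ satisfies P8. By the second claim,
\[
\prod_k\det D_k(\uA)=\prod_k\det E_k(\uA)=\prod_l\det A_l .
\]
So Lemma~\ref{l:compose} applies, with $r=n$.
\end{proof}

\paragraph{Three and four matrices}
For $n=3$, the rotation and the reflection generate all of $\Sym3$.

\begin{proof}[Proof of Theorem~\ref{t:main}]
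With the notation of \eqref{defK},
\[
T(A,B,C)=\begin{bmatrix}M&Z&Z^*\\ Z^*&M&Z\\ Z&Z^*&M\end{bmatrix}.
\]
Hence $F_0=M$ and $F_1=M-Z^*M^{-1}Z$. The third claim of Lemma~\ref{l:pivots} gives $F_2=H$. The reflection exchanges $Z$ and $Z^*$. Thus the two differences in \eqref{defK} are positive definite, their geometric mean is $D_1$, and $D_0=D_2=M\gm H$. It follows that
\[
K_3=(D_0\gm D_1)\gm_{1/3}D_0=D_0\gm_{1/3}D_1=K,
\]
where the middle equality reduces by congruence to the case $D_0=I$. By Theorem~\ref{t:dihedral}, $K$ is balanced and satisfies P3.

In both \eqref{G3} and \eqref{G4}, each argument of $K$ is a balanced map with P2. A permutation of the inputs permutes the three arguments. By Lemma~\ref{l:compose}, $G_3$ and $G_4$ are balanced and satisfy P2 and P3. Lemma~\ref{l:balanced} supplies P1, P5 and P10.

Now consider positive operators. Formulas \eqref{ldl}--\eqref{dualpivot} remain valid, and so do the above proofs of P2--P4 and P6--P8. Three properties are left.

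If the arguments commute, they generate a commutative unital $C^*$-algebra. The whole computation takes place in this algebra and commutes with its characters. So P1 follows from the scalar case.

Each pivot is continuous from above, because the minimum in \eqref{variational} can be exchanged with the infimum along a decreasing sequence. So is $\gm_t$, and this property passes to compositions of monotone maps. This proves P5.

Finally, $G=G_n$ is Fr\'echet differentiable, being a composition of differentiable operations. By P1, its derivative at $\underline I=(I,\dots,I)$ is the arithmetic mean. By P7,
\[
G(\uA)-I\leq\frac{G(\underline I+t(\uA-\underline I))-I}{t}\qquad(0<t\leq1).
\]
Letting $t\to0$ gives the upper bound in P10, and P8 gives the lower bound.
\end{proof}

Complex conjugation exchanges the two differences in \eqref{defK} when $A,B,C$ are real. Hence real matrices have real means. Also, since no limit is taken, $G_3$ and $G_4$ stay inside every unital $*$-algebra of operators that contains their arguments and is closed under the holomorphic functional calculus. The algebra need not be norm closed.

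\section{Means with a prescribed isotropy group}\label{s:groups}

\paragraph{Solvable groups}
Theorem~\ref{t:dihedral} handles cyclic groups. As in Galois theory, it can be applied repeatedly along a composition series.

\begin{lemma}\label{l:solvable}
For every finite solvable group $\Gamma$ there is a radical balanced map $K_\Gamma$, with arguments $(X_g)_{g\in\Gamma}$, such that
\[
K_\Gamma\bigl((X_{\gamma g})_g\bigr)=K_\Gamma\bigl((X_g)_g\bigr)\qquad\text{for all }\gamma\in\Gamma .
\]
\end{lemma}
\begin{proof}
For the trivial group take the identity map. Otherwise choose a normal subgroup $\Gamma_0$ of prime index $p$ and an element $a\notin\Gamma_0$. By induction, $K_{\Gamma_0}$ exists. For each coset $b\Gamma_0$ put
\[
Y_{b\Gamma_0}:=K_{\Gamma_0}\bigl((X_{bh})_{h\in\Gamma_0}\bigr).
\]
By the invariance of $K_{\Gamma_0}$, this does not depend on the representative $b$. Define
\[
K_\Gamma\bigl((X_g)_g\bigr):=K_p\bigl(Y_{\Gamma_0},Y_{a\Gamma_0},\dots,Y_{a^{p-1}\Gamma_0}\bigr).
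\]
The cosets partition $\Gamma$, so \eqref{detsum} holds and $K_\Gamma$ is balanced. Replacing $X_g$ with $X_{\gamma g}$ replaces $Y_{b\Gamma_0}$ with $Y_{\gamma b\Gamma_0}$. Since $\Gamma/\Gamma_0$ is cyclic and generated by $a\Gamma_0$, this rotates the arguments of $K_p$.
\end{proof}

\paragraph{A map without symmetries}
To obtain a given group exactly, we have to exclude further symmetries. We detect them on nearly diagonal matrices
\begin{equation}\label{test}
A_i(\varepsilon)=\begin{bmatrix}e^{x_i}&\varepsilon h_i\\ \varepsilon h_i&e^{-x_i}\end{bmatrix},\qquad x,h\in\mathbb R^n .
\end{equation}
Let $Q'(x,h)$ denote the derivative at $\varepsilon=0$ of the $(1,2)$ entry of $Q(\uA(\varepsilon))$.

\begin{lemma}\label{l:independent}
For $n\geq3$ there is a radical balanced map $R$ of $n$ matrices, satisfying P2, such that the $n!$ functions $(R_\sigma)'$ are linearly independent.
\end{lemma}
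\begin{proof}
Let $c=(1,2,\dots,n-1,-n(n-1)/2)$. Its entries have sum zero and distinct absolute values. For a small rational $\eta>0$ put $u_i=1/n+\eta c_i$ and $v_i=1/n-\eta c_i$, and let
\[
R:=N^u\gm N^v .
\]
This map is radical and balanced, and it satisfies P2 because $u_i+v_i=2/n$.

We first compute $R'$. Let $s_t(\delta):=\sinh(t\delta)/\sinh\delta$. Suppose that two curves have the form \eqref{test} up to $O(\varepsilon^2)$, with parameters $(y,a)$ and $(z,b)$ in place of $(x_i,h_i)$. Then their mean $\gm_t$ has the same form, with parameters
\begin{equation}\label{linearized}
\bigl((1-t)y+tz,\ \ s_{1-t}(z-y)\,a+s_t(z-y)\,b\bigr).
\end{equation}
Indeed, a diagonal congruence of determinant $1$ reduces to $y=0$ and leaves $a,b$ unchanged. For $a=0$, \eqref{linearized} is then the divided difference formula for the derivative of $B\mapsto B^t$. The case $b=0$ is symmetric, and the derivative is linear in $(a,b)$.

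By \eqref{linearized}, $(N^w)'$ is linear in $h$, with coefficients that extend meromorphically to $x\in\mathbb C^n$. Their poles lie on the hyperplanes $\delta^w_k(x)\in i\pi\mathbb Z$, where
\[
\delta_k^w(x):=x_k-\frac{w_1x_1+\dots+w_{k-1}x_{k-1}}{w_1+\dots+w_{k-1}},\qquad 2\leq k\leq n .
\]
The coefficient of $h_n$ is $s_{w_n}(\delta^w_n)$. One more application of \eqref{linearized} gives
\begin{equation}\label{Rprime}
R'=\frac{(N^u)'+(N^v)'}{2\cosh(\eta\,c\cdot x)} .
\end{equation}

Let $\Pi$ be the complex hyperplane $\eta\,c\cdot x=i\pi/2$. For equal weights, each form $\delta_k^w$ has two coefficients with the same absolute value. So, for small $\eta$, no form obtained from $\delta^u_k$ or $\delta^v_k$ by permuting the variables is proportional to $c\cdot x$. No nontrivial permutation of $c$ is proportional to $c$ either. Therefore the numerator in \eqref{Rprime} is holomorphic at a generic point of $\Pi$, and so is $(R_\sigma)'$ for every $\sigma\neq e$.

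We claim that $R'$ has a pole along $\Pi$. It suffices to show that the coefficient of $h_n$ in the numerator,
\[
\psi:=s_{u_n}(\delta^u_n)+s_{v_n}(\delta^v_n),
\]
does not vanish identically on $\Pi$. The form $y=x_n-\frac1n\sum x_j$ takes all complex values on $\Pi$, and on $\Pi$ we have
\[
(1-u_n)\delta_n^u=y-i\pi/2,\qquad(1-v_n)\delta_n^v=y+i\pi/2 .
\]
Substituting in $s_t(\delta)=e^{-(1-t)\delta}(1-e^{-2t\delta})/(1-e^{-2\delta})$ yields
\[
\psi=ie^{-y}\left(\frac{1-e^{-2u_n\delta^u_n}}{1-e^{-2\delta^u_n}}-\frac{1-e^{-2v_n\delta^v_n}}{1-e^{-2\delta^v_n}}\right).
\]
For real $y\to+\infty$, the distances of the two fractions from $1$ are asymptotic to $e^{-2yu_n/(1-u_n)}$ and $e^{-2yv_n/(1-v_n)}$. The rates differ because $u_n\neq v_n$. So $\psi\neq0$ for large $y$, which proves the claim.

A linear relation $\sum a_\sigma(R_\sigma)'=0$ extends to complex $x$, and the pole along $\Pi$ forces $a_e=0$. Permuting the variables shows in the same way that every $a_\sigma$ vanishes.
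\end{proof}

\begin{theorem}\label{t:groups}
Let $n\geq3$ and let $\Gamma$ be any subgroup of $\Sym n$. There is a map $Q$ of $n$ matrices that satisfies P1, P2 and P4--P10, and whose isotropy group is exactly $\Gamma$ in each size $m\geq2$. If $\Gamma$ is solvable, $Q$ can be chosen radical.
\end{theorem}
\begin{proof}
Let $P=K_\Gamma$ if $\Gamma$ is solvable, and let $P$ be the centroid of $|\Gamma|$ matrices otherwise. With $R$ as in Lemma~\ref{l:independent}, set
\[
Q(\uA):=P\bigl((R_g(\uA))_{g\in\Gamma}\bigr).
\]
The nine properties follow from Lemmas~\ref{l:compose} and~\ref{l:balanced}. For $\tau\in\Sym n$ we have $Q_\tau=P((R_{\tau g})_g)$, which equals $Q$ when $\tau\in\Gamma$.

Conversely, evaluate $Q_\tau$ on \eqref{test}, adding an identity block if $m>2$. At $\varepsilon=0$ all the arguments of $P$ coincide, by P1. Lemma~\ref{l:balanced} then gives
\[
(Q_\tau)'=\frac1{|\Gamma|}\sum_{\sigma\in\tau\Gamma}(R_\sigma)' .
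\]
By linear independence, $Q_\tau=Q$ implies $\tau\Gamma=\Gamma$.
\end{proof}

These maps are quasi-means in the sense of \cite{poloni}. The choice $\Gamma=\Alt n$ therefore answers the last question of that paper affirmatively.

\begin{example}
For the dihedral symmetry of P\'alfia's iteration there is a short formula. With indices modulo $n$, let
\[
Y_l=N(A_l,A_{l+1},\dots,A_{l+n-1})\gm N(A_l,A_{l-1},\dots,A_{l-n+1}).
\]
Rotating or reflecting $\uA$ does the same to $(Y_l)_l$. So $K_n(Y_0,\dots,Y_{n-1})$ is dihedrally invariant and satisfies P1, P2 and P4--P10. It takes $O(n^2)$ two-variable means and two block eliminations.
\end{example}

\section{Above four matrices}\label{s:five}

The group $\Sym5$ is not solvable, so Lemma~\ref{l:solvable} does not apply to it. Klein \cite{klein} treated the quintic equation by adjoining one function with icosahedral symmetry. A similar reduction is available here.

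\paragraph{A unitarily invariant map}
View $X\in\spd{2m}$ as an operator on $\mathbb C^2\otimes\mathbb C^m$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the Pauli matrices tensored with $I_m$, and let $\Sigma_0=I$. Conjugation by each $\Sigma_a$ permutes the four matrices $\Sigma_bX\Sigma_b$. Their centroid therefore commutes with every $\Sigma_a$, and we may define $\Delta(X)\in\spd m$ by
\[
I_2\otimes\Delta(X):=\Lambda(X,\Sigma_1X\Sigma_1,\Sigma_2X\Sigma_2,\Sigma_3X\Sigma_3).
\]
This is an instance of the nonlinear conditional expectation of Porta and Recht \cite{pr}. From the centroid it inherits monotonicity, concavity, the identity $\Delta(X^{-1})=\Delta(X)^{-1}$, and
\begin{equation}\label{Ddet}
(\det\Delta(X))^2=\det X .
\end{equation}

For any $E$ we have $\sum_a\Sigma_aE\Sigma_a=2I_2\otimes\tr_{\mathbb C^2}E$, where $\tr_{\mathbb C^2}$ is the partial trace. So \eqref{karcher} says that $Y=\Delta(X)$ is the unique positive definite solution of
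\[
\tr_{\mathbb C^2}\log\bigl((I_2\otimes Y)^{-1/2}X(I_2\otimes Y)^{-1/2}\bigr)=0 .
\]
This equation is unchanged when $X$ is conjugated by a unitary on $\mathbb C^2$. Together with P6 for $\Lambda$, this gives
\begin{equation}\label{Dinv}
\Delta\bigl((U\otimes S)^*X(U\otimes S)\bigr)=S^*\Delta(X)S\qquad(U\in U(2),\ S\text{ invertible}).
\end{equation}
Thus $\Delta$ has many more symmetries than those coming from permutations of the four arguments of $\Lambda$.

\begin{theorem}\label{t:five}
There is a geometric mean of five matrices that is computed, for every $m$, by one finite list of radical operations together with eight centroids of four matrices, of sizes $2m$ and $4m$.
\end{theorem}
\begin{proof}
An even permutation matrix of order five fixes $(1,\dots,1)$ and acts on its orthogonal complement in $\mathbb R^5$ as an element of $SO(4)$. After a fixed unitary change of basis of $\mathbb C^4$, the group $SO(4)$ consists of the matrices $U\otimes V$ with $U,V\in SU(2)$. So there is a unitary $W$, with first column $5^{-1/2}(1,\dots,1)^T$, that conjugates every even permutation matrix to the form $\diag(1,U\otimes V)$. Write
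\[
(W\otimes I)^*\diag(A_1,\dots,A_5)(W\otimes I)=\begin{bmatrix}M&Z\\ Z^*&B\end{bmatrix},\qquad B\in\spd{4m}.
\]
Let $H=M-ZB^{-1}Z^*$ and $C=B-Z^*M^{-1}Z$ be the two Schur complements, and set
\[
Q(\uA):=(M\gm H)\gm_{4/5}\bigl(\Delta(\Delta(B))\gm\Delta(\Delta(C))\bigr).
\]

The maps $M,H,B,C$ are monotone and concave in $\uA$, so $Q$ satisfies P4 and P7. It satisfies P6 by \eqref{Dinv}. Inverting the $A_i$ replaces $(M,H,B,C)$ with $(H^{-1},M^{-1},C^{-1},B^{-1})$, which gives P8. Since
\[
\det M\det C=\det H\det B=\prod_i\det A_i,
\]
\eqref{Ddet} gives $\det Q=(\det M\det H\det B\det C)^{1/10}=\prod(\det A_i)^{1/5}$. So $Q$ is balanced.

An even permutation fixes $M$ and $H$, and conjugates $B$ and $C$ by a matrix $U\otimes V\otimes I$. Applying \eqref{Dinv} twice shows that $Q$ is $\Alt5$-invariant. Hence $P:=Q\gm Q_{(12)}$ is balanced and satisfies P3. It uses $\Delta$ eight times.

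Finally, let $Y_i=G_4((A_j)_{j\neq i})\gm_{1/5}A_i$. These five maps are balanced, satisfy P2, and are permuted by $\Sym5$. By Lemmas~\ref{l:compose} and~\ref{l:balanced}, $P(Y_1,\dots,Y_5)$ is a geometric mean.
\end{proof}

This reduction from five to four is of structural interest only, and we claim no computational gain from it. It is consistent with the obstruction in \cite{poloni}, which concerns compositions of quasi-means of matrices of one size.

\paragraph{Obstructions to formulas by radicals}
Call \emph{degree} of a radical formula the product of the orders of all the roots that it extracts.

\begin{lemma}\label{l:puiseux}
Apply a radical formula of degree $\nu$ to inputs that are polynomial in $t$ and positive definite for small $t>0$. Then the entries of the output are, for small $t>0$, convergent Laurent series in $t^{1/\nu}$ with finitely many negative powers.
\end{lemma}
\begin{proof}
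Suppose that all the entries computed so far are such series in a positive variable $\tau$. Operations other than roots preserve this form.

Let $X(\tau)$ be a matrix whose $k$-th root is taken. For a suitable integer $a$, the matrix $\tau^aX(\tau)$ is analytic at $0$, and its Taylor coefficients are Hermitian. By Rellich's theorem \cite[Chapter~II, \S6]{kato}, a Hermitian matrix that depends analytically on one real variable has analytic eigenvalues and an analytic orthonormal basis of eigenvectors. Each eigenvalue of $X(\tau)$ thus has the form $\tau^bf(\tau)$, with $b\in\mathbb Z$, $f$ analytic and $f(0)>0$. So the entries of $X(\tau)^{1/k}$ are series of the required form in $\tau^{1/k}$. The claim follows by induction.
\end{proof}

\begin{theorem}\label{t:obstruction}\leavevmode
\begin{enumerate}
\item If a radical formula of degree $\nu$ in $n$ matrices satisfies P3, P6 and P9, then $\nu$ is divisible by each of $1,2,\dots,n$.
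\item No family of maps $\spd{2m}\to\spd m$, $m\geq1$, satisfying \eqref{Ddet} and \eqref{Dinv} is radical.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ be the formula in the first claim. For scalars, $G(t,1,\dots,1)=t^{1/n}$, so $n$ divides $\nu$ by Lemma~\ref{l:puiseux}. Now let $2\leq d<n$, and let $v_1,\dots,v_{d+1}\in\mathbb R^d$ be unit vectors forming a regular simplex centered at the origin. Put $A_i=I+(t-1)v_iv_i^*$ for $i\leq d+1$, and $A_i=I$ for the other indices. The symmetries of the simplex permute the $A_i$ and act irreducibly on $\mathbb C^d$. By P3, P6 and Schur's lemma, $G(\uA)$ is a multiple of the identity. By P9 it equals $t^{(d+1)/(nd)}I$. Lemma~\ref{l:puiseux} shows that $d$ divides $(d+1)\nu$, and hence $\nu$.

For the second claim, let $\Delta$ be any such family, and suppose that it is radical of degree $\nu$. For $d\geq2$ let $\rho$ be the irreducible unitary representation of $SU(2)$ on $\mathbb C^d$. By the Clebsch--Gordan rule, $\mathbb C^2\otimes\mathbb C^d$ has a subspace of dimension $d+1$ that is invariant under all $U\otimes\rho(U)$. Let $P$ be the orthogonal projection onto it, and let $X=I+(t-1)P$. By \eqref{Dinv}, $\Delta(X)$ commutes with $\rho$, so it is a multiple of the identity. By \eqref{Ddet} it equals $t^{(d+1)/(2d)}I$. Hence every $d\geq2$ divides $\nu$, which is impossible.
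\end{proof}

In particular, square roots alone cannot give a geometric mean of four matrices in all sizes, although they suffice for four scalars. A root of order divisible by three is needed, and \eqref{G4} contains exactly one. The second claim shows that Theorem~\ref{t:five} cannot be made radical by replacing $\Delta$ with another map that has the same invariance.

\section{Computational issues}\label{s:comp}

\paragraph{Operation counts}
A two-variable mean costs one matrix root, besides a Cholesky factorization and arithmetic operations. With this count, $K$ takes two square roots and one cube root. Hence $G_3$ takes five square roots and four cube roots, and $G_4$ takes eleven square roots and one cube root. These numbers do not depend on the size of the matrices or on their distances, and there is no stopping criterion.

Table~\ref{tab} compares $G_4$ with the counts reported in \cite[Section~5]{poloni} for two test quadruples. There $G_n^{BMP}$ is the mean of \cite{bmp}, and $G_4^{NEW}$ is \eqref{G4} with $G_3^{BMP}$ in place of $K$. We have not carried out timings or a rounding error analysis.

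\begin{table}[ht]
\centering
\begin{tabular}{lccc}
 & $G_4^{BMP}$ & $G_4^{NEW}$ & $G_4$\\
\hline
Square roots & 72 and 120 & 15 and 18 & 11\\
Higher roots & 84 and 136 & 6 and 9 & 1\\
Nested limit processes & 2 & 1 & 0
\end{tabular}
\caption{Cost of a geometric mean of four matrices. The root counts in the first two columns are taken from \cite{poloni}; the last column holds for all inputs.}\label{tab}
\end{table}

\paragraph{Distance from the iterative means}
For clustered data, the finite formulas agree with the iterative means to high order.

\begin{proposition}
Fix $m$, and let $A_i=e^{L_i}$ with $L_i$ Hermitian and $\|L_i\|\leq\varepsilon$. As $\varepsilon\to0$,
\[
G_3(\uA)-G_3^{BMP}(\uA)=O(\varepsilon^9),\qquad G_4(\uA)-G_4^{NEW}(\uA)=O(\varepsilon^9).
\]
\end{proposition}
\begin{proof}
Let $Q$ be radical and balanced. The function $\log Q(e^{L_1},\dots,e^{L_n})$ is smooth, and it is odd by P8. By Lemma~\ref{l:balanced}, its linear part is the average $\bar L$ of the $L_i$. Hence $Q(\uA)=e^{\bar L}+O(\varepsilon^3)$. This applies to $K$ and to each of its arguments in \eqref{G3} and \eqref{G4}.

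By its definition, $G_3^{BMP}$ does not change when its arguments are replaced with the three matrices in \eqref{G3}. Monotonicity and homogeneity then give $G_3^{BMP}(\uA)=e^{\bar L}+O(\varepsilon^3)$. So $K-G_3^{BMP}=O(\varepsilon^3)$ on triples within $O(\varepsilon)$ of the identity.

The two differences in the statement are the values of $K-G_3^{BMP}$ on the triples in \eqref{G3} and \eqref{G4}. After a congruence by $e^{-\bar L/2}$, these triples lie within $O(\varepsilon^3)$ of the identity. The previous estimate, with $\varepsilon^3$ in place of $\varepsilon$, concludes the proof.
\end{proof}

\section{Conclusions}

\paragraph{Research lines}
For three and four matrices, the ten ALM properties do not force a limit process or an implicit equation. Once Schur complements are admitted, one short formula works in every dimension, and every solvable symmetry group can be realized. Two questions remain.
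\begin{itemize}
\item Must the isotropy group of a radical balanced map be solvable? A positive answer would be an Abel--Ruffini theorem for matrix means: with Theorem~\ref{t:main}, it would show that a radical geometric mean exists exactly for $n\leq4$. Theorem~\ref{t:obstruction} excludes the symmetry group $U(2)$. Its proof needs irreducible representations of unbounded dimension, so it does not extend to finite groups.
\item What is the least number of roots needed for three or four matrices, and how should \eqref{defK} be evaluated when its arguments are ill conditioned?
\end{itemize}

\end{document}
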